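# The Minimax Price of Own-Cluster Reuse in Partially Linear Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel regression may control for a latent unit coordinate through an estimate that was built from the unit's own history by an undisclosed method. We determine what this reuse costs. In a partially linear model with nuisance smoothness $\tau$ in the coordinate, an estimate of accuracy $\rho$ contributes $\rho^{2\tau}+(\rho^2/T)^{\tau/(\tau+1)}$ to the minimax error of the slope, unless discarding it is better. The second term disappears when the estimate is conditionally independent of the history. At $\rho=T^{-1/2}$, smoothness can therefore reduce curvature bias to any power of $T$, while the reuse term stays above $T^{-2}$. Under the usual fourth-root condition on pooled regressions, we attain these terms by learning a dictionary from other units and running one regression per unit. The procedure needs no first-step model and no lag length, and it gives oracle Gaussian inference with clustered standard errors. The lower bound rests on an accurate coordinate estimate that is exactly independent of the observed history.

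## 1 Introduction

An estimated unit coordinate is a weaker control when its error depends on the history being analyzed. Zhou [Zho26] names this dependence *own-cluster reuse*. In a partially linear panel, Zhou finds that a plug-in orthogonal estimator is biased through a covariance channel and a curvature channel, and corrects both. The correction uses the first-step moment function, the observations entering it, a known finite dependence range, and $N$ proportional to $T$. It leaves open whether the loss from reuse belongs to the estimator or to the data. We answer this question by computing the minimax error when only the accuracy of the coordinate is known.

This is the information available to a user of credit ratings, value-added measures, or learned embeddings. The provider reports one value $\hat\alpha_i$ per unit. The analyst cannot recompute it on a subsample or evaluate its influence function. Its error may be biased, and it may depend in any way on the unit's outcomes, treatments, and covariates.

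A quadratic example shows how to use such a coordinate. Suppose the treatment regression is $m_0(x,a)=g_0(x)+ag_1(x)+a^2g_2(x)$ and the covariates are independent of $\alpha_i$. Sort units into three groups by $\hat\alpha_i$. If the coordinate error is unrelated to the history, the pooled regression function in group $j$ is
$$
g_0(x)+\mathbb E[\alpha_i\mid j]\,g_1(x)+\mathbb E[\alpha_i^2\mid j]\,g_2(x).
$$
The conditional moments are unknown. Yet if the $3\times3$ coefficient matrix is nonsingular, the three regression functions have the same span as $g_0,g_1,g_2$. Regressing another unit's data on them removes its nuisance function exactly and makes no use of its coordinate. Under reuse, group membership also selects on the disturbances, which pushes the three functions out of that span.

The size of this selection effect determines the price of reuse. Let the nuisance functions have smoothness $\tau$ in the coordinate and $\beta$ in $d$ covariates, and let the coordinate error have size $\rho$. Under the conditions of Theorem 3.1, the minimax error of the slope has order
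$$
\frac1{\sqrt{NT}}+\min\Big\{\rho^{2\tau}+\Big(\frac{\rho}{\sqrt T}\Big)^{\frac{2\tau}{\tau+1}},\ (NT^2)^{-\frac{2\beta}{4\beta+d}}\Big\}.
\tag{1.1}
$$
The last entry is the rate obtained without a coordinate. If $\hat\alpha_i$ is independent of the history given $\alpha_i$, the term involving $\rho/\sqrt T$ is absent.

Both of Zhou's channels thus survive optimization over all estimators, but they respond differently to smoothness. In a plug-in expansion, curvature has order $\rho^2$ and covariance has order $\rho/\sqrt T$. Each equals $T^{-1}$ at $\rho=T^{-1/2}$. Their minimax counterparts are $T^{-\tau}$ and $T^{-2\tau/(\tau+1)}$. A coordinate free of reuse then supports $\sqrt{NT}$ estimation up to $N\asymp T^{2\tau-1}$. A reused coordinate supports it up to $N\asymp T^{(3\tau-1)/(\tau+1)}$, which is below $T^3$ for every $\tau$.

Our inference result allows vector coordinates, covariates correlated with the coordinate, heteroskedasticity, and weak serial dependence of unknown form. The dictionary may be fitted by any regression learner with a fourth-root error rate. We require strictly exogenous disturbances, as in Zhou's sample-mean benchmark, and we treat the coordinates as random.

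Earlier corrections obtain their gains from a model for the first step. Analytical and jackknife corrections expand or recompute it [HN04, DJ15, Zho26], and Huang [Hua26] orthogonalizes against an auxiliary panel regression. Higher-order orthogonality turns a first-step error into a higher power of that error, using a likelihood or first-step moments together with independent observations [BJW26, BJNW26]. Beyhum, Dhaene, Pakel, and Weidner [BDPW26] reach infinite order for average effects in nonlinear panel models. Corrections for other generated covariates also use their error structure [MRS16, BCHS24]. The gain from $\rho^2$ to $\rho^{2\tau}$ in (1.1) uses none of these inputs. We know of no earlier lower bound that separates reused coordinates from coordinates free of reuse.

The estimator draws on factor methods. Using cross-sectional averages to span unknown factors is due to Pesaran [Pes06], and Fan and Liao [FL22] use general weights. Growing or local factor approximations to nonlinear heterogeneity appear in [FW23, Fen26, FK26], and grouping on noisy unit statistics appears in [BLM22]. The unit-by-unit projection follows [Cha92], and its product bias follows [DN94]. The coordinate-free rate adapts the quadratic-functional estimators and mixture bounds of [Lau96, RLTvdV08, RTLvdV09]. Our lower bound also uses the familiar fact that a posterior quantile of the true parameter is uniform [CGR06]. The new step there is to use that quantile as an accurate measurement of the parameter.

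Section 2 states the model. Section 3 gives the minimax rate, Section 4 constructs the estimator, and Section 5 gives its asymptotic theory. Section 6 concludes, and the appendices contain all proofs.

## 2 Model and Supplied Coordinate

### 2.1 Panel model and unit coordinates

Unit $i\le N$ has a latent coordinate $\alpha_i\in[0,1]^k$ and a history $W_i=(W_{i1},\dots,W_{iT})$, where $W_{it}=(Y_{it},D_{it},X_{it})$ and
$$
D_{it}=m_0(X_{it},\alpha_i)+v_{it},\qquad
Y_{it}=\theta_0D_{it}+h_0(X_{it},\alpha_i)+\varepsilon_{it}.
\tag{2.1}
$$
The analyst observes $W_i$ and a supplied coordinate $\hat\alpha_i\in\mathbb R^k$, and wants to estimate the scalar $\theta_0$.

Dropping $t$ stacks the dates. The symbols $\mathbb E_i$ and $\operatorname{Var}_i$ condition on $\alpha_i$. The covariate space carries a reference probability measure $\mu$ with $L^2$ norm $\|\cdot\|_\mu$. The $C^s$ norm of a function is the largest of the sup norms of its derivatives through order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. In particular, $C^1$ means Lipschitz.

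**Assumption 2.1** (Panel regularity). *Fix $\tau\ge1$ and $M\ge2$.*

(i) Sampling. *The triples $(\alpha_i,\hat\alpha_i,W_i)$ are independent and identically distributed. The coordinate $\alpha_i$ has a density $\pi$ with values in $[1/M,M]$.*

(ii) Disturbances. *We have $|Y_{it}|,|D_{it}|,|\theta_0|\le M$ and*
$$
\mathbb E[v_i\mid X_i,\alpha_i]=0,\qquad \mathbb E[\varepsilon_i\mid D_i,X_i,\alpha_i]=0 .
$$
*The two corresponding conditional covariance matrices have operator norm at most $M$. Also, $V=T^{-1}\mathbb E\|v_i\|^2\ge1/M$.*

(iii) Covariates. *For every $a$, the measure $T^{-1}\sum_t\mathbb P(X_{it}\in\cdot\mid\alpha_i=a)$ has a $\mu$-density $f(\cdot,a)$ with values in $[1/M,M]$. For every $a$ and every bounded $g$,*
$$
\operatorname{Var}\Big\{\sum_tg(X_{it})\ \Big|\ \alpha_i=a\Big\}\le MT\|g\|_\mu^2 .
$$

(iv) Coordinate smoothness. *For every $x$, the functions $m_0(x,\cdot)$, $h_0(x,\cdot)$, and $f(x,\cdot)$ have $C^\tau$ norm at most $M$.*

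The variance bounds cover an unknown finite dependence range, summable maximal correlations, and dependency graphs of bounded degree. Stationarity is not required.

### 2.2 Reused and external coordinates

**Assumption 2.2** (Coordinate accuracy). *For a fixed $q>2(\tau+k)$ and some $\rho\in(0,1]$, almost surely $\mathbb E_i\|\hat\alpha_i-\alpha_i\|^q\le\rho^q$.*

Zhou's sample-mean and smooth-moment coordinates obey this bound with $\rho\asymp T^{-1/2}$. We call a coordinate *external* if it is also independent of $W_i$ given $\alpha_i$. We call it *reused* when this independence is not imposed.

Minimax calculations need a function class in the covariates as well.

**Assumption 2.3** (Covariate smoothness). *The measure $\mu$ is Lebesgue measure on $[0,1]^d$, with $d\ge1$. For a fixed $\beta>0$ and every $a$, the functions $m_0(\cdot,a)$, $h_0(\cdot,a)$, and $f(\cdot,a)$ have $C^\beta$ norm at most $M$.*

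Throughout, $\mathcal P$ is either the class of all laws satisfying Assumptions 2.1–2.3 or its external subclass. Each result holds for both classes, with
$$
\eta=\begin{cases}\rho/\sqrt T&\text{for a reused coordinate,}\\ 0&\text{for an external coordinate,}\end{cases}
\qquad r=\max\{\rho,\eta^{1/(\tau+1)}\}.
\tag{2.2}
$$
The benchmark class $\mathcal P^\circ\subset\mathcal P$ further requires that $f\equiv1$ and that the dates be independent and identically distributed given $\alpha_i$.

Put $\nu=d/\beta+k/\tau$. With $\alpha_i$ observed, the standard squared-error rate for a pooled regression is $(NT)^{-2/(2+\nu)}$. Hence $\nu<2$ is the fourth-root condition of [CCD⁺18]. For $\beta=\tau$ and $k=1$ it reads $2\tau>d+1$, which Zhou's sieve windows also require.

Constants $c,C>0$ depend only on $(\tau,k,q,M)$ and, when Assumption 2.3 is used, on $(\beta,d)$.

## 3 The Price of Own-Cluster Reuse

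### 3.1 Two channels in the minimax risk

We measure risk by the half-length of the shortest fixed-length 95% confidence interval:
$$
\mathcal R(\mathcal P)=\inf\Big\{z:\ \text{some estimator }\tilde\theta\text{ has }\sup_{P\in\mathcal P}P(|\tilde\theta-\theta_0|>z)\le0.05\Big\}.
$$
Define
$$
R_{NT}=(NT)^{-1/2}+\min\big\{r^{2\tau},\,(NT^2)^{-2\beta/(4\beta+d)}\big\}.
$$

**Theorem 3.1** (Minimax rate). *There is a constant $n_0$ such that the following hold for all $N,T\ge n_0$ and $\rho\in(0,1]$.*

(i) Lower bound. *$\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P^\circ)\ge cR_{NT}$.*

(ii) Upper bounds. *Suppose that*
$$
r^\tau\ge T^{-\max\{\tau/k,\ \beta/d\}},
\tag{3.1}
$$
*and that either $\nu\le2$ or $NT\ge r^{-\tau(2+\nu)}$. Then $\mathcal R(\mathcal P^\circ)\le CR_{NT}$, and*
$$
\mathcal R(\mathcal P)\le C\big[(NT)^{-1/2}+\min\{r^{2\tau},T^{-2\beta/d}\}\big].
\tag{3.2}
$$

Condition (3.1) is automatic for a reused coordinate with $\rho\ge T^{-1/2}$ and $\nu\le2$, in every dimension. Indeed, $r^\tau\ge T^{-1}$ in that case and $\max\{\tau/k,\beta/d\}\ge1$. For an external coordinate, $\rho\ge T^{-1/k}$ suffices.

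**Corollary 3.2** (Exact range of $\sqrt{NT}$ estimation). *Let $N,T\to\infty$, with $\nu\le2$ and (3.1). Then $\mathcal R(\mathcal P)=O((NT)^{-1/2})$ if and only if*
$$
\sqrt{NT}\,\min\{r^{2\tau},T^{-2\beta/d}\}=O(1).
$$

Appendix D proves both results. Table 1 evaluates them for a scalar coordinate of accuracy $T^{-1/2}$. The first row remains available when a coordinate is supplied.

**Table 1: Largest order of $N$ allowing $\sqrt{NT}$ estimation**

| Coordinate | Risk term | Order of $N$ | $d=10$, $\tau=\beta=6$ |
|---|---|---|---|
| Discarded | $(NT^2)^{-2\beta/(4\beta+d)}$ | $T^{4\beta/d-1}$ | $T^{7/5}$ |
| Reused | $T^{-2\tau/(\tau+1)}$ | $T^{(3\tau-1)/(\tau+1)}$ | $T^{17/7}$ |
| External | $T^{-\tau}$ | $T^{2\tau-1}$ | $T^{11}$ |

Since $\nu\le2$ forces $\beta>d/2$, the first row already covers $N\asymp T$. The coordinate matters for the rate only when units greatly outnumber dates.

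### 3.2 An accurate coordinate that is independent of the history

A coordinate helps by showing which histories can be pooled. Reuse allows a very small error to erase this information.

**Proposition 3.3** (Posterior rank). *Let $\alpha$ be uniform on $[0,1]$. Suppose that $W$ has a positive likelihood $L(W\mid a)$ that is continuous in $a$ with period $1/\omega$, where $\omega$ is a positive integer. Define*
$$
\hat\alpha=\frac{\int_0^\alpha L(W\mid a)\,da}{\int_0^1L(W\mid a)\,da},\qquad
\Theta=\max_a\log L(W\mid a)-\min_a\log L(W\mid a).
$$
*Then $\hat\alpha$ is uniform and independent of $W$, and $|\hat\alpha-\alpha|\le\omega^{-1}\min\{1,\Theta\}$.*

The proof is in Appendix C.1. To see how it produces the rate, take a nuisance component with frequency $\omega$ and amplitude $A\asymp\omega^{-\tau}$. An external error of size $1/\omega$ hides this component. When $A\sqrt T$ is small, $\Theta$ has order $A\sqrt T$, so the posterior rank hides it with an error of only $A\sqrt T/\omega$. Equating these two errors to $\rho$ gives the two values of $1/\omega$ in (2.2). A hidden component shared by treatment and outcome then moves the slope by order $A^2$.

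The least favorable laws have binary treatments and outcomes, so the lower bound also applies to the average treatment effect. Their coordinate is regular in the usual first-order sense. Appendix C.4 shows that, for $\rho=T^{-1/2}$ and $\tau>1$, it is asymptotically linear with a bounded influence function.

## 4 Feasible Estimation

### 4.1 A dictionary learned from other units

Divide the units into two folds whose sizes differ by at most one. Apply the following construction to each fold.

Take a mesh $b\in\{1,\frac12,\frac14,\dots\}$ and partition $[0,1]^k$ into the $b^{-k}$ cubes $I_j=a_j+b[0,1]^k$. Set
$$
\hat u_{ij}=\frac{\hat\alpha_i-a_j}{b},\qquad
w(u)=\prod_{s=1}^k\max\{0,u_s(1-u_s)\},\qquad \phi_l(u)=w(u)u^l,
$$
where $l$ ranges over multi-indices with $|l|\le n_\tau:=\lceil\tau\rceil-1$. For each response $R\in\{1,D,Y\}$, let $\gamma^R_{jl}$ be the weighted regression function that minimizes
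$$
\mathbb E\sum_t w(\hat u_{ij})\{\hat u_{ij}^lR_{it}-g(X_{it})\}^2
\tag{4.1}
$$
over $g$. Set it to zero where the weighted covariate density vanishes. These are regressions of observed variables on observed covariates.

Let $\hat\gamma^R_{jl}$ be any estimate computed from the fold and clipped to $[-M,M]$. The dictionary $\mathcal D_b$ lists, for each $j$, all products of at most $n_\tau+1$ factors from $\{\hat\gamma^R_{jl}\}_{l,R}$, with repetition allowed. It has $C_0b^{-k}$ entries, where $C_0$ depends on $(\tau,k)$. The products account for dependence between the covariates and the coordinate.

### 4.2 Unit regressions and standard errors

For unit $i$, evaluate the other fold's dictionary at $X_{i1},\dots,X_{iT}$. Let $H_i$ be the orthogonal projection onto the span of the resulting vectors in $\mathbb R^T$, and let $Q_i=I-H_i$. Define
$$
\hat V=\frac1{NT}\sum_iD_i^\top Q_iD_i,\qquad
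\hat\theta=\frac{\sum_iD_i^\top Q_iY_i}{NT\hat V},\qquad
\hat\sigma^2=\frac{\sum_i\{D_i^\top Q_i(Y_i-\hat\theta D_i)\}^2}{NT\hat V^2}.
\tag{4.2}
$$
If $\hat V=0$, report $\hat\theta=0$ and $\hat\sigma=1$. This is least squares with a common slope and unit-specific coefficients on the dictionary. The standard error $\hat\sigma/\sqrt{NT}$ is the usual clustered one. Collinear dictionary entries cause no difficulty.

### 4.3 A series implementation

Under Assumption 2.3 we can specify the learner. For dyadic $\lambda$, let $p_1,\dots,p_K$ be an orthonormal basis for the piecewise polynomials of degree $\lceil\beta\rceil-1$ on cubes of side $\lambda$. Thus $K\asymp\lambda^{-d}$. At coordinate mesh $b$, choose $\lambda\le b^{\tau/\beta}<2\lambda$. With $n$ units in the fold, put
$$
S_i^R(g)=\frac1T\sum_tR_{it}\,g(X_{it}),\qquad
\hat\Gamma^R_{jl}=\frac{1}{nb^k}\sum_{i\in\text{fold}}\phi_l(\hat u_{ij})\sum_{s=1}^KS_i^R(p_s)\,p_s .
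$$
Let $\hat\gamma^R_{jl}$ be the clipped ratio $\hat\Gamma^R_{jl}/\hat\Gamma^1_{j0}$ where the denominator is positive, and zero elsewhere.

It is unnecessary to select one mesh. Given a budget $J\le T$, form the *combined dictionary* from two parts. The first is the finest basis $p_1,\dots,p_K$ with $K\le J/2$, if there is one. The second includes $\mathcal D_1,\mathcal D_{1/2},\dots$ for as long as their total size is at most $J/2$. This construction uses neither $\rho$ nor knowledge of whether the coordinate is reused.

## 5 Asymptotic Theory

### 5.1 Approximation by the learned span

With distances taken in $L^2(\mu)$, define the error of a dictionary by
$$
\mathcal E(\mathcal D)=\int_{[0,1]^k}\big[\operatorname{dist}^2\{m_0(\cdot,a),\operatorname{span}\mathcal D\}+\operatorname{dist}^2\{h_0(\cdot,a),\operatorname{span}\mathcal D\}\big]\,da .
$$
Let $e^2$ be the larger value of $\mathbb E\,\mathcal E(\mathcal D)$ over the two folds. Define the learner's error $\delta_b^2$ in the same way from $b^k\sum_{j,l,R}\mathbb E\|\hat\gamma^R_{jl}-\gamma^R_{jl}\|_\mu^2$.

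**Proposition 5.1** (Dictionary error). *Suppose Assumptions 2.1 and 2.2 hold.*

(i) Any learner. *There is a constant $c_0\in(0,1]$ such that, if $\rho\le c_0b$, the dictionary $\mathcal D_b$ satisfies*
$$
e^2\le C\big(b^{2\tau}+\eta^2/b^2+\delta_b^2\big).
\tag{5.1}
$$

(ii) Series learner. *If Assumption 2.3 also holds, the combined dictionary satisfies*
$$
e^2\le C\min\big\{J^{-2\beta/d},\ r^{2\tau}+J^{-2\tau/k}+(NJ)^{-2/(2+\nu)}\big\}.
\tag{5.2}
$$

Appendix A gives the proof. In (5.1), coordinate noise only limits the mesh from below. Reuse adds $\eta^2/b^2$, because narrow groups select more strongly on the disturbances. Balancing the first two terms subject to $b\gtrsim\rho$ gives $b\asymp r$.

### 5.2 Feasible inference

Let $\Omega=T^{-1}\mathbb E(v_i^\top\varepsilon_i)^2$. The law may change with $(N,T)$.

**Theorem 5.2** (Oracle inference without a first-step model). *Suppose Assumptions 2.1 and 2.2 hold, $N,T\to\infty$, $\Omega$ is bounded away from zero, and $\mathbb E(v_i^\top\varepsilon_i)^4=O(T^2)$. Suppose the dictionaries have at most $J=o(T)$ entries and $\sqrt{NT}\,e^2\to0$. Then*
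$$
\sqrt{NT}(\hat\theta-\theta_0)=\frac1{V\sqrt{NT}}\sum_{i,t}v_{it}\varepsilon_{it}+o_p(1),\qquad
\frac{\sqrt{NT}(\hat\theta-\theta_0)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1).
$$
*The conditions on the dictionaries hold in each of the following cases.*

(i) Any learner. *The dictionary is $\mathcal D_b$, with $\rho=o(b)$, $b^{-k}=o(T)$, and $b^{2\tau}+\eta^2/b^2+\delta_b^2=o((NT)^{-1/2})$.*

(ii) Series learner. *Assumption 2.3 and (3.1) hold, $\nu<2$, and*
$$
\sqrt{NT}\min\{r^{2\tau},T^{-2\beta/d}\}\to0.
\tag{5.3}
$$
*The combined dictionary is used, with $J/T\to0$ sufficiently slowly. If the left side of (5.3) is bounded by a negative power of $T$, then $J=\lfloor T/\log T\rfloor$ suffices.*

Appendices B.2 and D prove the theorem. The leading term is that of the partialling-out estimator with $\alpha_i$ and both regression functions known. The result holds along every admissible sequence of laws, so coverage is uniform. By Corollary 3.2, no estimator attains the $\sqrt{NT}$ rate uniformly when the left side of (5.3) diverges.

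### 5.3 Where splitting helps

Zhou shows that an equal buffered split doubles the curvature bias of the plug-in score. For (4.2), splitting has no such cost.

Suppose the provider releases a coordinate computed from an early block of dates. Suppose a later block of length proportional to $T$ is independent of that coordinate given $\alpha_i$ and itself satisfies Assumption 2.1. Learn the dictionary from the later block. Proposition 5.1 then applies with $\eta=0$. The unit regressions still use all $T$ dates, so the limiting variance is unchanged. One lagged release of the coordinate therefore moves the analyst from the second row of Table 1 to the third.

## 6 Conclusion

Part of the bias from own-cluster reuse can be removed without any knowledge of the first step, and the rest cannot be removed by any estimator. Smoothness reduces the curvature channel to $\rho^{2\tau}$. It reduces the covariance channel only to $(\rho^2/T)^{\tau/(\tau+1)}$. Unit regressions on a dictionary learned from other units attain both orders.

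The lower bound holds for all $\tau\ge1$ and $\beta>0$, but we match it only under the conditions of Theorem 3.1(ii). Outside the $\sqrt{NT}$ range, the coordinate-free entry of (1.1) is attained here only in the benchmark class. Predetermined treatments are not covered. The constant $C_0$ grows quickly with $\tau$ and $k$, and we have not studied finite-sample performance.

**Appendix roadmap.** Appendix A bounds the dictionary error. Appendix B analyzes the unit regressions and a coordinate-free estimator. Appendix C proves the lower bound. Appendix D assembles the main theorem.

## A Approximation by the Learned Dictionary

### A.1 Noisy windows reproduce polynomials

Fix a cube $I_j$ and suppress $j$. Write $u=(\alpha_i-a_j)/b$ and $\hat u=\hat u_{ij}$. Each $\phi_l$ is Lipschitz on $\mathbb R^k$, vanishes outside the open unit cube, and satisfies $0\le\phi_l\le w\le1$.

**Lemma A.1** (Window error). *If $\rho\le b$, then*
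$$
\{\mathbb E_i|\phi_l(\hat u)-\phi_l(u)|^2\}^{1/2}\le C(\rho/b)(1+\|u\|)^{-q/2}.
$$

*Proof.* If $\|u\|\le2\sqrt k$, use the Lipschitz bound and $\mathbb E_i\|\hat u-u\|^2\le(\rho/b)^2$. Otherwise $\phi_l(u)=0$, and $\phi_l(\hat u)\ne0$ forces $\|\hat u-u\|\ge\|u\|/2$. By Markov's inequality, this event has conditional probability at most $\{2\rho/(b\|u\|)\}^q$. Take square roots and use $(\rho/b)^{q/2}\le\rho/b$. $\square$

The density of $u$ is at most $Mb^k$, and $q/2-\tau>k$. Integrating Lemma A.1 therefore gives
$$
b^{-k}\mathbb E\big[|\phi_l(\hat u)-\phi_l(u)|(1+\|u\|)^\tau\big]\le C\rho/b,\qquad
b^{-k}\mathbb E\big[\phi_l(\hat u)(1+\|u\|)^\tau\big]\le C.
\tag{A.1}
$$
Define $\Lambda_l(F)=b^{-k}\mathbb E[\phi_l(\hat u)F(\alpha_i)]$ and $\kappa=\Lambda_0(1)$.

**Lemma A.2** (Reproduction). *There is $c_0\in(0,1]$ such that the following hold when $\rho\le c_0b$. First, $c\le\kappa\le C$. Second, for each $a\in I_j$ there are numbers $z_l$ with $|z_l|\le C$ such that, for every $F\in C^\tau([0,1]^k)$,*
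$$
\Big|\sum_lz_l\Lambda_l(F)-F(a)\Big|\le C\|F\|_{C^\tau}b^\tau,\qquad
|\Lambda_0(F)-\kappa F(a)|\le C\|F\|_{C^\tau}b .
$$

*Proof.* Consider the matrices
$$
G_{ll'}=b^{-k}\mathbb E[\phi_l(\hat u)u^{l'}],\qquad
G^0_{ll'}=\int_{[0,1]^k}w(y)y^{l+l'}\pi(a_j+by)\,dy .
$$
Since $\pi\ge1/M$ and monomials are linearly independent, $G^0\succeq cI$. By (A.1), $\|G-G^0\|\le C\rho/b$. For small $c_0$, it follows that $\|G^{-1}\|\le C$ and $\kappa=G_{00}\in[c,C]$.

Solve $\sum_lz_lG_{ll'}=\{(a-a_j)/b\}^{l'}$ for all $l'$. The solution is bounded, and $\sum_lz_l\Lambda_l(F)=F(a)$ for every polynomial $F$ of degree at most $n_\tau$.

For general $F$, subtract its Taylor polynomial of that degree at $a$. The remainder at $\alpha_i$ is at most $C\|F\|_{C^\tau}b^\tau(1+\|u\|)^\tau$, so (A.1) gives the first inequality. Because $\tau\ge1$, we also have $|F(\alpha_i)-F(a)|\le C\|F\|_{C^\tau}b(1+\|u\|)$. This gives the second. $\square$

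The numbers $z_l$ depend on the unknown error law. The estimator never needs their values. In Sections A.2 and A.3 we maintain $\rho\le c_0b$.

### A.2 Covariates that depend on the coordinate

Put $m_1=1$, $m_D=m_0$, and $m_Y=\theta_0m_0+h_0$. Define
$$
\bar\Gamma_l^R(x)=\Lambda_l\{f(x,\cdot)m_R(x,\cdot)\},\qquad \bar\gamma_l^R=\bar\Gamma_l^R/\bar\Gamma_0^1 .
$$
Then $c\le\bar\Gamma^1_0\le C$. Also $|\bar\gamma^R_l|\le M$ almost everywhere, because $m_R$ is the conditional mean of a variable bounded by $M$.

**Lemma A.3** (Polynomial representation). *For any functions $\hat\gamma^R_{jl}$ bounded by $M$,*
$$
\mathcal E(\mathcal D_b)\le C\Big\{b^{2\tau}+b^k\sum_{j,l,R}\|\hat\gamma^R_{jl}-\bar\gamma^R_{jl}\|_\mu^2\Big\}.
$$

*Proof.* Fix $a\in I_j$ and put $B_R=\sum_lz_l\bar\gamma^R_l$. Evaluate $f$ and $m_R$ at $(x,a)$. Lemma A.2 gives, uniformly in $x$,
$$
\bar\Gamma^1_0B_R=fm_R+O(b^\tau),\qquad \bar\Gamma^1_0=\kappa f+O(b).
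$$
Hence $B_R=m_RB_1+O(b^\tau)$ and $\kappa B_1=1+O(b)$. Since $n_\tau+1\ge\tau$,
$$
\kappa B_R\sum_{s=0}^{n_\tau}(1-\kappa B_1)^s
=m_R\{1-(1-\kappa B_1)^{n_\tau+1}\}+O(b^\tau)=m_R+O(b^\tau).
$$
The left side is a polynomial of degree at most $n_\tau+1$ in the functions $\bar\gamma$, with bounded coefficients that do not depend on $x$.

Replacing $\bar\gamma$ by $\hat\gamma$ yields an element of $\operatorname{span}\mathcal D_b$. The polynomial is Lipschitz on bounded sets, so the replacement changes it by at most $C\sum_{l,R}\|\hat\gamma^R_{jl}-\bar\gamma^R_{jl}\|_\mu$ in $L^2(\mu)$. This approximates $m_0$ and $m_Y$, and therefore $h_0=m_Y-\theta_0m_0$. Square and integrate over $a$. $\square$

### A.3 The selection effect of reuse

For bounded $g$, the unit average $S^R_i(g)$ of Section 4.3 satisfies
$$
\mathbb E_iS_i^R(g)=\int g\,f(\cdot,\alpha_i)\,m_R(\cdot,\alpha_i)\,d\mu,\qquad
\operatorname{Var}_iS_i^R(g)\le C\|g\|_\mu^2/T.
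\tag{A.2}
$$
For the variance, write $R_{it}$ as $m_R(X_{it},\alpha_i)$ plus one of $0$, $v_{it}$, or $\theta_0v_{it}+\varepsilon_{it}$. Assumption 2.1(iii) controls the first part. Assumption 2.1(ii) and $\mathbb E_i\sum_tg(X_{it})^2\le MT\|g\|_\mu^2$ control the second.

Define $\Gamma^R_l$ by
$$
\int g\,\Gamma_l^R\,d\mu=b^{-k}\mathbb E[\phi_l(\hat u)S_i^R(g)].
$$
This density exists and is bounded, since the right side is at most $b^{-k}M^2\int|g|\,d\mu$ in absolute value. Moreover $|\Gamma^R_l|\le M\Gamma^1_0$, and the minimizer of (4.1) is $\gamma^R_l=\Gamma^R_l/\Gamma^1_0$, with $0/0=0$.

**Lemma A.4** (Selection bound). *$\|\Gamma^R_l-\bar\Gamma^R_l\|_\mu+\|\gamma^R_l-\bar\gamma^R_l\|_\mu\le C\eta/b$.*

*Proof.* By (A.2), and because $\phi_l(u)$ is a function of $\alpha_i$,
$$
\int g(\Gamma^R_l-\bar\Gamma^R_l)\,d\mu
=b^{-k}\mathbb E\big[\{\phi_l(\hat u)-\phi_l(u)\}\{S^R_i(g)-\mathbb E_iS^R_i(g)\}\big].
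$$
This is zero for an external coordinate. In general, conditional Cauchy–Schwarz, Lemma A.1, and (A.2) bound it by
$$
\frac{C\rho\|g\|_\mu}{b\sqrt T}\ b^{-k}\mathbb E(1+\|u\|)^{-q/2}\le\frac{C\rho\|g\|_\mu}{b\sqrt T}.
$$
Take $g=\Gamma^R_l-\bar\Gamma^R_l$. The bound for $\gamma^R_l$ then follows from
$$
\bar\Gamma^1_0(\gamma^R_l-\bar\gamma^R_l)=(\Gamma^R_l-\bar\Gamma^R_l)-\gamma^R_l(\Gamma^1_0-\bar\Gamma^1_0).\qquad\square
$$

### A.4 Proof of Proposition 5.1

Part (i) follows from Lemmas A.3 and A.4 and the triangle inequality.

*Series error at one mesh.* Let $\Pi_\lambda$ be the $L^2(\mu)$ projection onto $p_1,\dots,p_K$. Taylor's theorem on each cube gives $\|g-\Pi_\lambda g\|_\mu\le C\|g\|_{C^\beta}\lambda^\beta$.

Suppose $\rho\le c_0b$. The function $\bar\Gamma^R_{jl}$ is a mixture, with bounded total mass, of the functions $(fm_R)(\cdot,a)$. Its projection error is therefore $O(\lambda^\beta)=O(b^\tau)$. Since $\mathbb E\hat\Gamma^R_{jl}=\Pi_\lambda\Gamma^R_{jl}$, Lemma A.4 gives
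$$
\|\mathbb E\hat\Gamma^R_{jl}-\bar\Gamma^R_{jl}\|_\mu\le C(b^\tau+\eta/b).
$$
The windows are disjoint, so $\sum_j\phi_l(\hat u_{ij})^2\le1$. Independence across units, (A.2), and Bessel's inequality yield
$$
b^k\sum_j\mathbb E\|\hat\Gamma^R_{jl}-\mathbb E\hat\Gamma^R_{jl}\|_\mu^2
\le\frac{1}{nb^k}\sum_{s=1}^K\mathbb E\,S_i^R(p_s)^2\le\frac{C(1+K/T)}{Nb^k}.
$$
Next, almost everywhere,
$$
|\hat\gamma^R_{jl}-\bar\gamma^R_{jl}|\le C\big(|\hat\Gamma^R_{jl}-\bar\Gamma^R_{jl}|+|\hat\Gamma^1_{j0}-\bar\Gamma^1_{j0}|\big).
$$
Where $\hat\Gamma^1_{j0}\ge\bar\Gamma^1_{j0}/2$, this follows by subtracting the ratios, and clipping cannot increase the error. Elsewhere, the last absolute value is bounded below and the left side is at most $2M$. Lemma A.3 now gives
$$
\mathbb E\,\mathcal E(\mathcal D_b)\le C\Big\{b^{2\tau}+\frac{\eta^2}{b^2}+\frac{T+b^{-\tau d/\beta}}{NTb^k}\Big\}.
\tag{A.3}
$$

*Combined dictionary.* Enlarging a dictionary cannot increase $\mathcal E$, and $\mathcal E\le2M^2$ always. The first part of the combined dictionary thus gives $e^2\le CJ^{-2\beta/d}$.

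The second part contains $\mathcal D_b$ for every dyadic $b\le1$ with $b\ge(4C_0/J)^{1/k}$. Put
$$
b_*=\max\big\{r/c_0,\ (4C_0/J)^{1/k},\ (NJ)^{-1/\{\tau(2+\nu)\}}\big\}.
$$
It remains to show that $e^2\le Cb_*^{2\tau}$. This is immediate if $b_*\ge1$. Otherwise take a dyadic $b\in[b_*,2b_*)$. Then $\rho\le c_0b$ and $\eta^2/b^2\le b^{2\tau}$.

If $b^{-\tau d/\beta}\le J$, then $J^{-2\beta/d}\le b^{2\tau}$ and the first bound suffices. If $b^{-\tau d/\beta}>J$, then $T+b^{-\tau d/\beta}\le2(T/J)b^{-\tau d/\beta}$. The last term of (A.3) is then at most $2b^{-\tau\nu}/(NJ)\le2b^{2\tau}$. $\square$

## B Unit Regressions and Limit Theory

### B.1 Exact decomposition

Let $m_i$ and $h_i$ stack $m_0(X_{it},\alpha_i)$ and $h_0(X_{it},\alpha_i)$. Condition on the other fold and on $\alpha_i$. Each least-squares residual is no longer than the residual from the best $L^2(\mu)$ approximation. The bounds on $f$ and $\pi$ therefore give the first inequality in
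$$
\mathbb E\|Q_im_i\|^2+\mathbb E\|Q_ih_i\|^2\le M^2Te^2,\qquad \mathbb E\|H_iv_i\|^2\le MJ.
\tag{B.1}
$$
The second holds because $H_i$ has rank at most $J$ and depends only on $X_i$ and the other fold.

Since $Q_iD_i=v_i+Q_im_i-H_iv_i$,
$$
D_i^\top Q_i(Y_i-\theta_0D_i)=v_i^\top\varepsilon_i+\xi_i+m_i^\top Q_ih_i,\qquad
\xi_i=(Q_im_i-H_iv_i)^\top\varepsilon_i+v_i^\top Q_ih_i .
\tag{B.2}
$$
Given the other fold, the $\xi_i$ in one fold are independent. They are centered by Assumption 2.1(ii). The covariance bounds in that assumption and (B.1) give $\mathbb E\xi_i^2\le C(Te^2+J)$. Treating the two folds separately, we obtain
$$
\begin{gathered}
\mathbb E\Big(\sum_iv_i^\top\varepsilon_i\Big)^2\le CNT,\qquad
\mathbb E\Big(\sum_i\xi_i\Big)^2\le CNT\Big(e^2+\frac JT\Big),\\
\mathbb E\sum_i|m_i^\top Q_ih_i|\le CNTe^2 .
\end{gathered}
\tag{B.3}
$$

For the denominator, let $\tilde V=(NT)^{-1}\sum_i\|v_i\|^2$. It has mean $V\ge1/M$ and variance at most $C/N$. The triangle inequality gives
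$$
(\hat V^{1/2}-\tilde V^{1/2})^2\le\frac1{NT}\sum_i\|Q_im_i-H_iv_i\|^2 .
$$
Hence
$$
\mathbb E(\hat V^{1/2}-V^{1/2})^2\le C(e^2+J/T+1/N).
\tag{B.4}
$$

**Lemma B.1** (Finite-sample error). *There is $c_1\in(0,1)$ such that, if $e^2+J/T+1/N\le c_1$, then $|\hat\theta-\theta_0|\le C\{(NT)^{-1/2}+e^2\}$ with probability at least $0.95$.*

*Proof.* For small $c_1$, (B.4) gives $\hat V\ge V/4$ with probability at least $0.99$. Apply Markov's inequality at level $0.01$ to each bound in (B.3), and use (B.2). $\square$

### B.2 Gaussian limit and variance estimation

We prove the first assertion of Theorem 5.2. Equations (B.2)–(B.4) give the linear representation and $\hat V-V=o_p(1)$. The fourth-moment condition implies Lyapunov's condition, so
$$
(NT\Omega)^{-1/2}\sum_iv_i^\top\varepsilon_i\rightsquigarrow\mathcal N(0,1).
$$
By Chebyshev's inequality, it also implies $(NT)^{-1}\sum_i(v_i^\top\varepsilon_i)^2=\Omega+o_p(1)$.

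The fitted unit score in (4.2) differs from $v_i^\top\varepsilon_i$ by
$$
\xi_i+m_i^\top Q_ih_i-(\hat\theta-\theta_0)\|Q_iD_i\|^2 .
$$
Using $\|Q_iD_i\|^2\le M^2T$, these three terms satisfy
$$
\begin{aligned}
\frac1{NT}\sum_i\xi_i^2&=O_p(e^2+J/T),\\
\frac1{NT}\sum_i(m_i^\top Q_ih_i)^2&\le\frac1{NT}\Big(\sum_i|m_i^\top Q_ih_i|\Big)^2=O_p(NTe^4),\\
\frac{(\hat\theta-\theta_0)^2}{NT}\sum_i\|Q_iD_i\|^4&=O_p(1/N).
\end{aligned}
$$
Each is $o_p(1)$. The triangle inequality gives $\hat\sigma^2=\Omega/V^2+o_p(1)$. The ratio $\Omega/V^2$ is bounded and bounded away from zero, so Slutsky's theorem gives the studentized limit. $\square$

### B.3 Estimation without the coordinate

**Lemma B.2** (Pairs of dates). *For $N,T\ge n_0$,*
$$
\mathcal R(\mathcal P^\circ)\le C\{(NT)^{-1/2}+(NT^2)^{-2\beta/(4\beta+d)}\}.
$$

*Proof.* Let $k_\lambda(x,x')=\sum_sp_s(x)p_s(x')$. For a bounded response $R$, define
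$$
U_R=\frac1N\sum_i\Big\{\frac1T\sum_tD_{it}R_{it}-\frac1{T(T-1)}\sum_{t\ne t'}D_{it}\,k_\lambda(X_{it},X_{it'})\,R_{it'}\Big\}.
$$
For $R=Y-\theta_0D$, the conditional mean of the summand given $\alpha_i$ is
$$
\int\{(I-\Pi_\lambda)m_0(\cdot,\alpha_i)\}\{(I-\Pi_\lambda)h_0(\cdot,\alpha_i)\}\,d\mu=O(\lambda^{2\beta}).
$$
For $R=D$, it is $\mathbb E_iv_{i1}^2+O(\lambda^{2\beta})$.

Given $\alpha_i$, the double sum is a second-order U-statistic. Its first-order projections have bounded second moments because $\Pi_\lambda$ is a contraction. Its kernel has second moment at most $C\iint k_\lambda^2=CK$. The Hoeffding decomposition bounds the conditional variance of each summand by $C(1/T+K/T^2)$. Therefore
$$
\mathbb E(U_Y-\theta_0U_D)^2\le C\Big\{\lambda^{4\beta}+\frac1{NT}+\frac{\lambda^{-d}}{NT^2}\Big\}.
$$
The same bound, with $C/N$ added, holds for $\mathbb E(U_D-V)^2$. Take $\lambda\asymp(NT^2)^{-1/(4\beta+d)}$, estimate $\theta_0$ by $U_Y/U_D$, and apply Markov's inequality. $\square$

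## C The Lower Bound

### C.1 Proof of Proposition 3.3

The posterior density is $\pi(a\mid W)=L(W\mid a)/\int_0^1L(W\mid a')\,da'$. The variable $\hat\alpha$ is the posterior distribution function evaluated at $\alpha$. It is therefore uniform given $W$, which proves the first claim.

The posterior density integrates to $1/\omega$ over each period. Thus
$$
\hat\alpha-\alpha=\int_{\lfloor\omega\alpha\rfloor/\omega}^{\alpha}\{\pi(a\mid W)-1\}\,da .
$$
The positive and negative parts of the integrand have the same integral over a full period, and this common value bounds $|\hat\alpha-\alpha|$. Since $\pi(a\mid W)\ge e^{-\Theta}$, the common value is at most $(1-e^{-\Theta})/\omega$. $\square$

### C.2 Least favorable laws

*Histories.* Let $c_2\le1/6$ be a small constant, and set
$$
\omega=\lceil1/r\rceil,\qquad \lambda^{-1}=\big\lceil(NT^2)^{1/(4\beta+d)}\big\rceil,\qquad
A=c_2\min\{\omega^{-\tau},\lambda^\beta\},\qquad\theta_1=A^2/2 .
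$$
Then $1/r\le\omega\le2/r$ and $NT^2A^4\le c_2^4\lambda^{-d}$.

Partition $[0,1]^d$ into $\lambda^{-d}$ cubes with lower corners $x_s$. Fix a smooth $\psi$ that equals one on $[0,1]^d$ and vanishes outside $[-1,2]^d$. Draw independent uniform phases $\varphi_s\in[0,2\pi]$, and put
$$
\varphi(x)=\sum_s\varphi_s\,\psi\Big(\frac{x-x_s}{\lambda}\Big),\qquad
m_0(x,a)=A\cos\{\varphi(x)+2\pi\omega a_1\},\qquad h_0=-m_0 .
$$
Here $a_1$ is the first component of $a$. Derivatives of $m_0$ of order $j$ are $O(A\lambda^{-j})$ in $x$ and $O(A\omega^j)$ in $a$. Interpolating between consecutive orders bounds both Hölder norms by $Cc_2\le M$.

Under $P_\varphi$, the coordinate $\alpha_i$ is uniform and the dates are conditionally independent. The covariates are uniform, and $D_{it},Y_{it}\in\{-1,1\}$ satisfy
$$
\mathbb E[D_{it}\mid X_{it},\alpha_i]=m_0,\qquad
\mathbb E[Y_{it}\mid D_{it},X_{it},\alpha_i]=\theta_1D_{it}-m_0 .
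$$
The slope is $\theta_1$. The conditional variances are at most one, and $V\ge1/2$. Assumptions 2.1 and 2.3 therefore hold.

Let $P_*$ be the one-date law under which $X$ is uniform and $D,Y$ are fair signs, all independent. Write $u=2\pi\omega a_1$. Given $\alpha_i=a$, the one-date density relative to $P_*$ is
$$
(1+m_0D)\{1+Y(\theta_1D-m_0)\}=1+\Delta_\varphi(W,u),
$$
where, by $D^2=1$ and $\theta_1=A^2/2$,
$$
\Delta_\varphi(W,u)=A\cos\{\varphi(X)+u\}\{D-(1-\theta_1)Y\}-\theta_1\cos\{2\varphi(X)+2u\}\,DY .
\tag{C.1}
$$
Both $|\Delta_\varphi|$ and $|\partial_u\Delta_\varphi|$ are at most $3A\le1/2$. Both functions have mean zero under $P_*$. Also, $\Delta_\varphi$ integrates to zero over a period in $u$.

*Supplied coordinate.* Report components $2,\dots,k$ exactly. There are two cases for the first component.

If $r=\rho$, set $\hat\alpha_{i1}=(\lfloor\omega\alpha_{i1}\rfloor+U_i)/\omega$, where $U_i$ is an independent uniform variable on $[0,1]$. This coordinate is external, and its error is at most $1/\omega\le\rho$. The law of the history depends on $\alpha_i$ only through the fractional part of $\omega\alpha_{i1}$. That fractional part is independent of the integer part, so $\hat\alpha_i$ is uniform and independent of $W_i$.

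If $r>\rho$, we are in the reused class and $r^{\tau+1}=\rho/\sqrt T$. Let $\hat\alpha_{i1}$ be the posterior rank of Proposition 3.3 for the likelihood $\prod_t\{1+\Delta_\varphi(W_{it},2\pi\omega a_1)\}$. Again $\hat\alpha_i$ is uniform and independent of $W_i$. To check its accuracy, note that
$$
\Theta\le\int_0^{2\pi}\Big|\sum_tZ_t(u)\Big|\,du,\qquad
Z_t(u)=\frac{\partial_u\Delta_\varphi(W_{it},u)}{1+\Delta_\varphi(W_{it},u)} .
$$
Given $\alpha_i$, the $Z_t(u)$ are independent and bounded by $6A$. With $u_0=2\pi\omega\alpha_{i1}$, the identity $\mathbb E_*\partial_u\Delta_\varphi=0$ gives
$$
|\mathbb E_iZ_t(u)|=\big|\mathbb E_*[\{\Delta_\varphi(W,u_0)-\Delta_\varphi(W,u)\}Z_t(u)]\big|\le36A^2 .
$$
Hoeffding's and Minkowski's inequalities then give
$$
(\mathbb E_i\Theta^q)^{1/q}\le C(A\sqrt T+A^2T).
\tag{C.2}
$$
For $C\ge1$ and $y\ge0$, we have $\min\{1,C(y+y^2)\}\le2Cy$. Proposition 3.3 therefore yields, for small $c_2$,
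$$
(\mathbb E_i\|\hat\alpha_i-\alpha_i\|^q)^{1/q}\le CA\sqrt T/\omega\le Cc_2\,r^{\tau+1}\sqrt T\le\rho .
$$
In both cases, $P_\varphi\in\mathcal P^\circ$ for every realization of the phases.

### C.3 Indistinguishability

Let $P_0\in\mathcal P^\circ$ have $m_0=h_0=0$, slope zero, independent dates with law $P_*$, and a uniform coordinate $\hat\alpha_i=\alpha_i$. Under both $P_0$ and $P_\varphi$, the supplied coordinate is uniform and independent of the history. The likelihood ratio of one unit's observed data is therefore
$$
\bar L_\varphi(W_i)=\frac1{2\pi}\int_0^{2\pi}\prod_t\{1+\Delta_\varphi(W_{it},u)\}\,du .
$$
Let $\chi^2$ be the chi-square divergence, relative to $P_0$, of the $N$-unit observed law mixed over $\varphi$. Take an independent copy $\varphi'$ and independent uniform angles $u,u'$. Then
$$
1+\chi^2=\mathbb E_{\varphi,\varphi'}\big[\mathbb E_{u,u'}\{1+\mathcal K(u,u')\}^T\big]^N,\qquad
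\mathcal K(u,u')=\mathbb E_*[\Delta_\varphi(W,u)\Delta_{\varphi'}(W,u')].
$$
The variables $D,Y,DY$ are orthonormal under $P_*$ and independent of $X$. Equation (C.1) and the product formula for cosines give
$$
|\mathcal K|\le3A^2\Xi,\qquad
\Xi=\max_{j\in\{1,2\},\,\pm}\Big|\int e^{\mathrm ij\{\varphi(x)\pm\varphi'(x)\}}dx\Big| .
$$
Moreover $\mathbb E_{u,u'}\mathcal K=0$. By Hoeffding's lemma, a centered variable bounded in absolute value by $y$ has moment generating function at most $e^{t^2y^2/2}$. Using $0\le1+\mathcal K\le e^{\mathcal K}$, we obtain
$$
1+\chi^2\le\mathbb E\exp(5NT^2A^4\Xi^2)\le\mathbb E\exp(5c_2^4\lambda^{-d}\Xi^2).
\tag{C.3}
$$

For $x$ in cube $s$, the difference $\varphi(x)-\varphi_s$ does not depend on $\varphi_s$. Each of the four integrals in $\Xi$ thus has mean zero. Changing one of the $2\lambda^{-d}$ phases changes each integral by at most $2(3\lambda)^d$. McDiarmid's bounded-differences inequality, applied to the eight real and imaginary parts, gives
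$$
\mathbb P(\lambda^{-d}\Xi^2>y)\le16e^{-c_3y},\qquad c_3=1/(8\cdot9^d).
$$
Integrating this tail in (C.3) gives $\chi^2\le80c_2^4/(c_3-5c_2^4)\le1$ for small $c_2$. The total variation distance is then at most $1/2$.

If $\mathcal R(\mathcal P^\circ)<\theta_1/2$, some estimator would separate $P_0$ from the mixture with error probabilities summing to at most $0.1$. This contradicts the total variation bound. Hence
$$
\mathcal R(\mathcal P^\circ)\ge\theta_1/2\ge c\min\{r^{2\tau},(NT^2)^{-2\beta/(4\beta+d)}\}.
\tag{C.4}
$$

Finally, modify $P_0$ only by setting $\mathbb E[Y_{it}\mid D_{it},X_{it},\alpha_i]=\theta_2D_{it}$, with $\theta_2=(2NT)^{-1/2}$. For this pair, $1+\chi^2=(1+\theta_2^2)^{NT}<2$. The same testing argument gives
$$
\mathcal R(\mathcal P^\circ)\ge c(NT)^{-1/2}.
\tag{C.5}
$$

### C.4 Asymptotic linearity of the posterior rank

Take $\rho=T^{-1/2}$ and $\tau>1$. Then $TA/\omega\le c_2$ and $A\le T^{-\tau/(\tau+1)}=o(T^{-1/2})$. Define
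$$
\zeta_{it}=T\int_0^{\alpha_{i1}}\Delta_\varphi(W_{it},2\pi\omega a)\,da .
$$
Full periods contribute nothing to this integral. Thus $|\zeta_{it}|\le3c_2$ and $|\mathbb E_i\zeta_{it}|\le9TA^2/\omega=O(A)$.

Let $\ell(a)$ be the log likelihood minus its average over $a$. Then $|\ell|\le\Theta$ and $|\ell(a)-\sum_t\Delta_\varphi(W_{it},2\pi\omega a)|\le CA^2T$. If $\Theta\le1$, the posterior density is $1+\ell+O(\Theta^2)$. If $\Theta>1$, the integrals of $\ell$ and of $\pi(\cdot\mid W_i)-1$ over part of a period are each at most $\Theta/\omega$ in absolute value. In either case,
$$
\Big|\hat\alpha_{i1}-\alpha_{i1}-\frac1T\sum_t\zeta_{it}\Big|\le\frac{C(\Theta^2+A^2T)}{\omega}.
$$
By (C.2) and $q>4$, the right side has conditional $L^2$ norm $O(A)$. The coordinate error is therefore the average of the bounded, conditionally independent variables $\zeta_{it}-\mathbb E_i\zeta_{it}$, up to a term that is $o(T^{-1/2})$ in conditional $L^2$.

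## D Proof of the Main Theorem

*Proof of Theorem 3.1.* Part (i) follows from (C.4), (C.5), and $\mathcal P^\circ\subset\mathcal P$.

For part (ii), condition (3.1) says that $T^{-2\tau/k}\le r^{2\tau}$ or $T^{-2\beta/d}\le r^{2\tau}$. In either case, the minimum in (5.2) evaluated at $J=T$ is at most
$$
2\min\{r^{2\tau},T^{-2\beta/d}\}+(NT)^{-2/(2+\nu)}.
\tag{D.1}
$$
Use the combined dictionary with $J=\lfloor c_1T/3\rfloor$. This changes the bound only by a constant factor. Since $e^2\le CT^{-2\beta/d}$, Lemma B.1 applies for large $n_0$ and gives
$$
\mathcal R(\mathcal P)\le C\{(NT)^{-1/2}+T^{-2\beta/d}\}.
$$
The last term of (D.1) is at most $(NT)^{-1/2}$ if $\nu\le2$, and at most $r^{2\tau}$ if $NT\ge r^{-\tau(2+\nu)}$. Lemma B.1 therefore also gives
$$
\mathcal R(\mathcal P)\le C\{(NT)^{-1/2}+r^{2\tau}\}.
$$
These two bounds prove (3.2). The second bound and Lemma B.2 prove $\mathcal R(\mathcal P^\circ)\le CR_{NT}$. $\square$

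*Proof of Corollary 3.2.* Sufficiency is (3.2). Necessity follows from Theorem 3.1(i) and the identity
$$
\sqrt{NT}\,(NT^2)^{-2\beta/(4\beta+d)}=\big(\sqrt{NT}\,T^{-2\beta/d}\big)^{d/(4\beta+d)}.\qquad\square
$$

*Completion of the proof of Theorem 5.2.* Case (i) follows from (5.1). In case (ii), conditions $\nu<2$ and (5.3) make (D.1) of order $o((NT)^{-1/2})$. Replacing $T$ by $J$ in (5.2) multiplies the bound by at most a fixed power of $T/J$. Hence $\sqrt{NT}\,e^2\to0$ if $T/J$ diverges slowly enough.

If the left side of (5.3) is bounded by a negative power of $T$, then so is $\sqrt{NT}$ times (D.1). A power of $\log T$ is then absorbed, and $J=\lfloor T/\log T\rfloor$ suffices. $\square$
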